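# Learning the Pooling Share in Regression Discontinuity Designs under a No-Cancellation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study honest inference in sharp regression discontinuity designs with two groups. The researcher bounds, at every point, the absolute within-group curvature plus the absolute curvature due to changing group composition, but does not know how the bound is divided. Großbölting (2026) shortens confidence intervals by assuming that composition accounts for a share $s$ of it. I show that the share can be learned, and I determine the price up to constants. Consider Gaussian designs with constant group means, a common treatment effect, the same share $s<1$ on both sides of the cutoff, and no informative separate bound on composition. There the shortest asymptotic expected length of an honest 95% interval is between 0.67 and 1.32 times that of a stratified interval whose curvature bound is multiplied by $\min\{1,(1-s)(1-R^2)^{-\gamma}\}$. Here $R^2$ is the fraction of outcome variance explained by the groups. The exponent is $\gamma=1/3$ if the curvature of the composition keeps its sign at the cutoff and $\gamma=2$ if it changes sign. One explicit interval attains the upper bound and remains honest under heterogeneous effects and non-Gaussian errors. If composition exhausts the bound near the cutoff and the group difference is constant there, honest intervals can shrink at rate $n^{-1/2}$ up to logarithms.

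Keywords: RD Designs, Stratification, Pooling Bias, Honest Inference, Adaptation, Lower Bounds

JEL Codes: C14

## 1 Introduction

A sharp regression discontinuity (RD) design identifies a treatment effect as the jump of a regression function at a cutoff. An honest confidence interval for the jump must allow for smoothing bias, and therefore rests on a bound on the curvature of that function. When the population consists of heterogeneous groups, some of the curvature only reflects changes in their mix.

Großbölting (2026) calls the resulting bias pooling bias and avoids it by estimating the effect group by group. That paper links the pooled bound $M_P$ to the within-group bound through the triangle inequality, which excludes cancellation between the two sources of curvature. Its applications fix $M_P$, attribute a share $s\in\{0,0.1,0.2,0.3\}$ to composition, and leave the remainder for the groups. The share is an assumption, and overstating it can invalidate the interval.

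There are two reasons to doubt that the data could supply $s$. Upper bounds on curvature generally cannot be estimated. Moreover, the composition is only assumed to have a bounded second derivative, so its curvature at the cutoff has no uniformly consistent estimator.

In this paper I show that the share can nevertheless be learned if the no-cancellation bound holds at each value of the running variable. The part of $M_P$ left unused by composition is then a nonnegative function. A smooth weighted average of this function bounds the bias of the stratified estimator, and the average can be estimated from the group labels.

My main result matches this construction with a lower bound for all honest intervals. In the Gaussian example of Section 2.1, with no informative separate bound on composition, the curvature bound that the data support is, up to constants,

$$M_*=M_P\min\{1,\ (1-s)(1-R^2)^{-\gamma}\},\qquad \gamma\in\{1/3,\,2\}.\tag{1}$$

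The improvement over setting $s=0$ can be arbitrarily large. So can the loss relative to knowing $s$, and it is largest when the groups predict the outcome well. For $\gamma=2$ one can obtain the bias reduction or the variance reduction from stratification, but not their product. I also construct an interval of nearly parametric length when composition exhausts the bound and the group difference is constant near the cutoff.

**Related Literature.** I use the honest framework and the bias-aware critical values of Armstrong and Kolesár (2018, 2020). The Stratified RD estimator and the decomposition of curvature are due to Großbölting (2026), the closest work. Other covariate adjustments, including Calonico et al. (2019) and Noack et al. (2026), target the variance.

Low (1997) and Armstrong and Kolesár (2018) show that honest intervals cannot adapt to a smaller smoothness constant under a derivative bound alone. Ghosh et al. (2026) estimate such a constant and obtain pointwise guarantees. Lower bounds on roughness can be estimated (Donoho 1988; Kolesár and Rothe 2018). Here a lower bound on one component of curvature becomes an upper bound on the other.

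The use of a sign restriction to bound bias from the data follows work on shape constraints (Dümbgen 2003; Cai et al. 2013; Kwon and Kwon 2020). My lower bounds combine two-point comparisons, as in Cai and Low (2004), with the identity of Pratt (1961). The new elements are the bias bound built from labels, the joint perturbation of outcomes and composition, and the exponents in (1).

## 2 Setup and Motivation

The data $(X_i,Z_i,Y_i)$, $i\le n$, are independent draws from $P$. The running variable has density $f$ on $[-1,1]$, units with $X_i\ge0$ are treated, and $Z_i\in\{0,1\}$ is the group. Write

$$g(x)=P(Z=1\mid X=x),\qquad \mu(x,j)=E[Y\mid X=x,Z=j],\qquad \Delta(x)=\mu(x,1)-\mu(x,0),$$

and $e=Y-\mu(X,Z)$. Let $\tau_j=\mu(0+,j)-\mu(0-,j)$ and $\Delta\tau=\tau_1-\tau_0$. The target is $\tau=g(0)\tau_1+(1-g(0))\tau_0$.

Away from the cutoff, the pooled regression function has second derivative

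$$A+\Delta g''+2\Delta'g',\qquad A(x):=g(x)\mu''(x,1)+(1-g(x))\mu''(x,0).$$

**Definition 1 (No-Cancellation Class).** *The class $\mathcal P$ consists of the distributions satisfying the following conditions.*

*(i) On each side of the cutoff, $\mu(\cdot,j)$ has a Lipschitz derivative, and almost everywhere*
$$g|\mu''(\cdot,1)|+(1-g)|\mu''(\cdot,0)|+|\Delta|\,|g''|\le M_P.\tag{2}$$

*(ii) The derivative $g'$ is $L$-Lipschitz on all of $[-1,1]$.*

*(iii) The density $f$ is $C$-Lipschitz. The functions $f$, $g$, $1-g$ and $E[e^2\mid X,Z]$ are at least $1/C$. The functions $|\mu|$ and $E[e^4\mid X,Z]$ are at most $C$.*

The researcher knows $M_P$ and $L$, where $L$ may be very conservative, and need not know $C$. Subject to (ii) and (iii), the class contains the second-order common parameter space of Großbölting (2026) for every division of $M_P$. It also lets the division vary with $x$. Adding $2|\Delta'g'|$ to the left side of (2) would change none of the results, since every distribution in my lower bounds has $\Delta'=0$.

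**Definition 2 (Pooling Share).** *Call $P\in\mathcal P$ regular if $g''$ and $E[e^2\mid X=x]$ have one-sided limits at zero and $|g''(0+)|=|g''(0-)|$. Let $\sigma^2$ be the average of the two variance limits, and define*
$$D=\min\{|\Delta(0+)|,|\Delta(0-)|\},\quad s=\frac{D|g''(0+)|}{M_P},\quad r=\frac{D^2g(0)(1-g(0))}{\sigma^2},\quad R^2=\frac r{1+r}.$$
*Set $\gamma=1/3$ if $g''(0+)=g''(0-)$ and $\gamma=2$ otherwise. Define $M_*$ by (1).*

**Length Criterion.** An interval $CI_n$ is honest if $\liminf_n\inf_{P\in\mathcal P}P(\tau\in CI_n)\ge0.95$. Its asymptotic expected length at $P$ is

$$\mathrm{Len}(P)=\lim_{T\to\infty}\limsup_{n\to\infty}E_P\min\{T,\ n^{2/5}|CI_n|\}.$$

**Stratified Benchmark.** Let $\hat\tau_j$ be the local linear RD estimator in group $j$, with triangular kernel and bandwidth $h$. Let $\hat g$ be the two-sided local linear estimator of $g(0)$, with uniform kernel and bandwidth $h_z=n^{-1/5}$. The Stratified RD estimator is $\hat\tau_S=\hat g\hat\tau_1+(1-\hat g)\hat\tau_0$.

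If $\Delta\tau=0$ and within-group curvature is known to be at most $M$, its worst-case bias is $Mh^2/10$ and its variance is $48\sigma^2/(5nhf(0))$, to first order. With $z=\Phi^{-1}(0.975)$, define

$$\mathcal L(M)=2z\min_{c>0}\left\{\frac{M^2c^4}{100}+\frac{48\sigma^2}{5cf(0)}\right\}^{1/2}=\frac z{\sqrt5}\left(\frac{240\sigma^2}{f(0)}\right)^{2/5}M^{1/5}.\tag{3}$$

This corresponds to $\pm2.19$ standard errors at the MSE-optimal bandwidth, against $\pm2.18$ for the usual bias-aware interval. A researcher who assumes the share $s$ thus reports about $\mathcal L((1-s)M_P)$. One who does not reports about $\mathcal L(M_P)$.

### 2.1 Hiding Curvature: A Stylized Example

Call a regular $P$ *stylized* if

$$Y=\mu_0+\tau 1\{X\ge0\}+\Delta Z+e,\qquad e\sim N(0,\sigma^2)\text{ independent of }(X,Z),$$

with a constant $\Delta\ne0$. This is the example of Großbölting (2026, Section 2.1) with a common effect. The following informal argument explains (1).

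Composition leaves room $\varepsilon=(1-s)M_P$ for within-group curvature. An alternative distribution can have within-group curvature $\lambda\varepsilon$ on $|x|<h$, with $\lambda>1$, only if $g$ is straightened there. To rejoin its original path, $g$ must bend more on a wider window $|x|<W$, and (2) limits this extra bending to $\varepsilon$.

If $g''$ keeps its sign, the lost slope must be recovered, which requires $W=\lambda h$. If $g''$ changes sign, the slope losses on the two sides cancel. Only a level must be recovered, which requires $W=\lambda^{1/2}h$. The evidence against the alternative in the labels, relative to that in the outcomes, is then of order $\lambda^3/r$ or $\lambda^{1/2}/r$. The labels therefore exclude only those $\lambda$ that exceed a multiple of $(1+r)^\gamma=(1-R^2)^{-\gamma}$.

## 3 General Results

### 3.1 A Share-Adaptive Interval

Let $K(t)=t(1-t)_+^3$ for $t\ge0$. To first order, the within-group bias of $\hat\tau_S$ is at most $\int hK(|x|/h)|A(x)|\,dx$. Take any function $\nu$ and set $\omega(x)=\max\{|\nu(x)|,hK(|x|/h)\}$. Condition (2) gives

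$$\int hK(|x|/h)|A|\ \le\ \int\omega\,(M_P-|\Delta||g''|)\ \le\ M_P\int\omega-\int|\Delta|\,\nu g''.\tag{4}$$

If $\nu$ has compact support and a Lipschitz derivative, then $\int\nu g''=\int\nu''g$. This can be estimated without further smoothness of $g$.

Let $\bar K(t)=K(\max\{t,1/4\})$, which is nonincreasing and at least $K$. I use the weights

$$\nu=0,\qquad \nu(x)=\pm h\bar K(|x|/W),\qquad \nu(x)=\pm h\operatorname{sgn}(x)K(|x|/h),\tag{5}$$

with $W=h$ in the first and last cases. A choice from (5) is *admissible* if $n^{-1/5}/\log n\le h\le W\le n^{-1/5}\log n$.

Let $\tilde Z_i$ be the residuals from regressing $Z_i$ on $(1,X_i)$ among the $n_W$ units with $|X_i|\le W$. Let $\hat D$ and $\widehat{\Delta\tau}$ be computed from the within-group intercepts. Define

$$\hat G=\frac{2W}{n_W}\sum_{|X_i|\le W}\nu''(X_i)\tilde Z_i,\qquad \hat B=M_P\int\omega-\hat D\hat G+|\widehat{\Delta\tau}|\frac{Lh_z^2}6.$$

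Let $\hat V_\tau=\sum_i w_i^2\hat e_i^2$, where $\hat\tau_S=\sum_iw_iY_i$ and $\hat e_i$ are the within-group local linear residuals. Both $\hat G$ and $\hat g$ are linear in the labels. Let $\hat V_G$ and $\hat V_g$ be their sums of squared weights times $\hat g(1-\hat g)$. Finally, let $\psi(t)$ be the 0.95 quantile of $|N(t_+,1)|$. The interval is

$$\hat\tau_S\pm\hat v\,\psi(\hat B/\hat v),\qquad \hat v^2=\hat V_\tau+\left(\hat D\hat V_G^{1/2}+|\widehat{\Delta\tau}|\hat V_g^{1/2}\right)^2.\tag{6}$$

If any ingredient is undefined, report the real line. This is the usual bias-aware interval with an estimated bias bound and an enlarged standard error. The bound $\hat B$ has sampling error of the same order as the bias itself. Convexity of $\psi$ ensures that the larger standard error suffices.

**Theorem 1 (Coverage and Length).**

*(i) For any admissible choice made independently of the estimation sample, the interval (6) is honest.*

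*(ii) With the choice in Section 4, at every regular $P$ with $s<1$,*
$$\mathrm{Len}(P)\le\bar c\,\mathcal L(M_*)+2z\left(\frac L6+\frac1{\sqrt{8f(0)}}\right)|\Delta\tau|,$$
*where $\bar c=1.12$ for $\gamma=1/3$ and $\bar c=1.32$ for $\gamma=2$. If $\gamma=1/3$ and $R^2\le0.1$, the first term may be replaced by $1.04\,\mathcal L((1-s)M_P)$.*

*Proof.* See Appendix B. □

The second term is the cost of estimating the group weights, and it vanishes under a common effect. In that case, for $\gamma=1/3$ and $R^2\le0.1$, the interval is within 4% of the benchmark that knows $s$, whatever the value of $s<1$.

### 3.2 The Price of Learning the Share

**Theorem 2 (Lower Bound).** *Let $P$ be stylized with $s<1$ and $L\ge M_P/|\Delta|$, and let $C$ be sufficiently large given $P$. Every honest interval satisfies*
$$\mathrm{Len}(P)\ge\underline c\,\mathcal L(M_*),$$
*where $\underline c=0.74$ for $\gamma=1/3$ and $\underline c=0.67$ for $\gamma=2$. It also satisfies $\mathrm{Len}(P)\ge0.89\,\mathcal L((1-s)M_P)$.*

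*Proof.* See Appendix C. □

The condition on $L$ says that it adds nothing to the restriction that (2) already places on $g''$.

At a stylized $P$, the base RD estimator has error variance $\sigma^2/(1-R^2)$, so its benchmark length with bound $M_P$ is $(1-R^2)^{-2/5}\mathcal L(M_P)$. Under the conditions of Theorem 2, the two theorems give the following comparison.

| Source of $s$ | Length relative to base RD | Constant for the best honest interval |
|---|---|---|
| Assumed | $(1-s)^{1/5}(1-R^2)^{2/5}$ | |
| Learned, $g''$ keeps its sign | $\min\{(1-R^2)^{2/5},\ (1-s)^{1/5}(1-R^2)^{1/3}\}$ | 0.74 to 1.12 |
| Learned, $g''$ changes sign | $\min\{(1-R^2)^{2/5},\ (1-s)^{1/5}\}$ | 0.67 to 1.32 |

Letting $s$ and $R^2$ approach one shows that no universal constant bounds the loss relative to the first row. Theorem 2 uses alternatives in which the division of $M_P$ varies with $x$. I make no such claim for the smaller class in which the division is fixed.

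### 3.3 When Composition Exhausts the Bound

As $s\to1$, the bound $M_*$ tends to zero. At the boundary, the rate of convergence can change.

**Theorem 3 (Nearly Parametric Length).** *There is an interval whose coverage tends to one uniformly over $\mathcal P$ and which has the following property. Suppose $P\in\mathcal P$, and that on some neighborhood of the cutoff $\Delta$ is constant, $|\Delta g''|=M_P$, and $g''$ has constant sign on each side. Then its length is $O_P(n^{-1/2}\log^4n)$.*

*Proof.* See Appendix D. □

Intersecting this interval with (6) preserves the conclusions of both theorems. Theorem 3 covers compositions that are locally of the form $1/2-a\,x|x|$, when $2|a\Delta|=M_P$. This shape maximizes pooling bias for the base estimator in Großbölting (2026, Appendix J). With Gaussian errors no rate faster than $n^{-1/2}$ is possible, since adding a small constant to all treated outcomes preserves (2).

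### 3.4 What Learning Requires

The gain relies on the no-cancellation bound, on observed labels, and on smoothness of $g$ through the cutoff. Without any one of these, the length stays bounded away from zero as $s\to1$ for fixed $R^2$.

**Proposition 4.** *Let $P$ satisfy the conditions of Theorem 2 with $\gamma=1/3$.*

*(a) Replace (2) by the requirement that $|\mu''(\cdot,j)|$, $|\Delta g''|$ and the absolute pooled curvature are each at most $M_P$. Then every honest interval has $\mathrm{Len}(P)\ge0.58\,\mathcal L(M_P)$.*

*(b) The same bound holds for every interval that is honest over $\mathcal P$ and ignores the labels.*

*(c) Allow $g'$ to jump at the cutoff. Then every honest interval has $\mathrm{Len}(P)\ge0.89\,(R^2)^{2/5}\mathcal L(M_P)$.*

*Proof.* See Appendix C. □

## 4 Implementation

The proof of Theorem 1 shows that, when $\Delta\tau=0$, the expected length of (6) is asymptotically at most $2z\sqrt Q$, where

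$$Q=\left[M_P\!\int\!\omega-Dg''(0+)\!\int_{x>0}\!\nu-Dg''(0-)\!\int_{x<0}\!\nu\right]^2+\frac{\sigma^2}{nf(0)}\left[\frac{48}{5h}+2r\int(\nu'')^2\right].\tag{7}$$

**Algorithm**

1. Set aside $\lfloor n/\log n\rfloor$ observations. Use them to estimate $f(0)$, $\sigma^2$, $g(0)$, $D$ and $g''(0\pm)$ by any method consistent at each regular $P$. Local averages and one-sided local quadratic fits with bandwidth $n^{-1/10}$ suffice.
2. Minimize the estimated $Q$ over the admissible choices in (5).
3. Compute (6) on the remaining observations.

Errors in the first step affect length but not asymptotic coverage.

## 5 Conclusion

Under a pointwise no-cancellation bound, the bias reduction from stratifying on two groups does not require an assumed pooling share. The labels supply an honest bias bound, and in the stylized designs of Theorem 2 its cost matches a lower bound within a factor of two. The total bound $M_P$ remains an assumption, and a conservative choice leaves a small share to learn. I have not determined the exact constants or the optimal length under heterogeneous effects.

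# Appendix

**Notation.** The symbols $\tilde O$ and $\tilde O_p$ omit fixed powers of $\log n$. They hold uniformly over $\mathcal P$ and over nonrandom admissible choices. Definition 1 implies $|\mu''|\le CM_P$ and $|g''|\le L$. Hence $\mu'$ and $g'$ are uniformly bounded as well. The estimation sample has size $n(1-o(1))$, which I write as $n$.

## A Preliminary Lemmas

The upper bound in the first lemma is known (Kaplan and Liu 2024). I include a short proof.

**Lemma A.1 (Critical Value).** *The function $\psi$ is convex and differentiable, with $0\le\psi'\le1$ and $t_+\le\psi(t)\le z\sqrt{1+t^2}$. The map $(B,v)\mapsto v\psi(B/v)$ is Lipschitz on $v>0$.*

*Proof.* For $t\le0$ we have $\psi=z$. For $t\ge0$, differentiating $\Phi(\psi-t)-\Phi(-\psi-t)=0.95$ gives $\psi'=\tanh(t\psi)$. This starts at zero, increases, and stays below one. Also $\psi(t)\ge t$, because $P(|N(t,1)|\le t)<1/2$. The partial derivatives of $v\psi(B/v)$ are $\psi'$ and $\psi-t\psi'$ at $t=B/v$, and the latter lies in $[0,z]$ by these bounds and convexity.

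For $t\ge0$ put $u(t)=z\sqrt{1+t^2}$ and $y=u'(t)$. Then $tu=y/(1-y^2/z^2)$. If $y<1$, the inequality $z^2\ge3$ gives
$$tu=\sum_{k\ge0}\frac{y^{2k+1}}{z^{2k}}\le\sum_{k\ge0}\frac{y^{2k+1}}{2k+1}=\operatorname{artanh}y.$$
Thus $u'\ge\tanh(tu)$, which is also true if $y\ge1$. Since $u(0)=\psi(0)$, the comparison theorem for differential equations gives $\psi\le u$. □

Let $k(t)=-K''(t)=6(1-t)_+(1-2t)$ be the equivalent boundary kernel, and let $\eta_i=Z_i-g(X_i)$. Define

$$N_\tau=\sum_i\frac{\operatorname{sgn}(X_i)k(|X_i|/h)e_i}{nhf(0)},\qquad N_G=\sum_i\frac{\nu''(X_i)\eta_i}{nf(0)},\qquad N_g=\sum_i\frac{1\{|X_i|\le h_z\}\eta_i}{2nh_zf(0)}.$$

These have mean zero. Denote their variances by $V_\tau,V_G,V_g$. The first is uncorrelated with the other two, and $V_\tau$ is of exact order $1/(nh)$.

**Lemma A.2 (Expansions).** *With*
$$\beta=-\int\operatorname{sgn}(x)hK(|x|/h)A(x)\,dx+\Delta\tau\int\frac{(h_z-|x|)_+^2}{4h_z}g''(x)\,dx,$$
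*we have*
$$\hat\tau_S-\tau=\beta+N_\tau+\Delta\tau N_g+\tilde O_p(n^{-3/5}),\qquad \hat G=\int\nu g''+N_G+\tilde O_p(n^{-3/5}).$$
*The errors of $\hat D$ and $\widehat{\Delta\tau}$ are $\tilde O_p(n^{-2/5})$. The errors of $\hat V_\tau^{1/2}$, $\hat V_G^{1/2}$ and $\hat V_g^{1/2}$ are $\tilde O_p(n^{-3/5})$.*

*Proof.* Each local intercept, and $\hat G$, is a weighted sum over a window. The functions $f$, $fg$ and $f(1-g)$ are Lipschitz and bounded below. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the rescaled running variable in each window is therefore within $\tilde O_p(n^{-1/5})$ of the uniform one. Window counts have relative error of the same order. Integration by parts transfers this bound to sample averages of functions of bounded variation.

It follows that every weight is within $\tilde O_p(n^{-1})$ of its limit. The limiting weights are those in $N_G$ and $N_g$, and those in $N_\tau$ divided by the group's share at zero. For $\hat G$ this uses $\int\nu''=\int x\nu''=0$. Each window contains $\tilde O_p(n^{4/5})$ units. A conditional variance bound then shows that substituting limiting weights changes the noise terms by $\tilde O_p(n^{-3/5})$.

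The intercepts reproduce linear functions exactly, and $\hat G$ annihilates them. For each statistic, with weights $w_i$, Taylor's formula writes the remaining conditional mean as the integral of the second derivative against
$$x\mapsto\sum_{i:\,X_ix>0}w_i(|X_i|-|x|)_+.$$
This function is uniformly within $\tilde O_p(n^{-2/5})$ of its limit. The limits are $-\operatorname{sgn}(x)hK(|x|/h)$ for $\hat\tau_j$, $(h_z-|x|)_+^2/(4h_z)$ for $\hat g$, and $\nu$ for $\hat G$. Integration over the window gives an error $\tilde O_p(n^{-3/5})$. In particular, all intercepts have error $\tilde O_p(n^{-2/5})$.

Now use
$$\hat\tau_S-\tau=g(0)(\hat\tau_1-\tau_1)+(1-g(0))(\hat\tau_0-\tau_0)+\widehat{\Delta\tau}\,(\hat g-g(0)).$$
Replacing $\widehat{\Delta\tau}$ by $\Delta\tau$ costs $\tilde O_p(n^{-4/5})$. Replacing $g(0)$ by $g(x)$ in the bias integrals costs $\tilde O(n^{-3/5})$.

Finally, $\hat e_i-e_i=\tilde O_p(n^{-2/5})$ uniformly in the window. The weight approximation and Chebyshev's inequality with bounded fourth moments give relative error $\tilde O_p(n^{-1/5})$ for each nonzero variance estimate. □

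## B Proof of Theorem 1

**Coverage.** By conditioning, it suffices to treat arbitrary sequences of distributions in $\mathcal P$ and nonrandom admissible choices. Define
$$B=M_P\int\omega-D\int\nu g''+|\Delta\tau|\frac{Lh_z^2}6,\qquad v^2=V_\tau+\left(DV_G^{1/2}+|\Delta\tau|V_g^{1/2}\right)^2.$$
On the window, $|\Delta(x)|\ge D-O(W)$. The first inequality in (4) and $\omega|g''|\ge\nu g''$ therefore give $|\beta|\le B+\tilde O(n^{-3/5})$.

By Lemmas A.1 and A.2, the half-length of (6) is
$$H=v\,\psi\!\left(\frac{B-DN_G}v\right)+\tilde O_p(n^{-3/5}).\tag{8}$$
All these remainders are $o_p(V_\tau^{1/2})$. Put $H_0=v\psi(B/v)$ and $\theta=\psi'(B/v)\in[0,1]$. Convexity gives $H\ge H_0-\theta DN_G-o_p(V_\tau^{1/2})$. Noncoverage thus requires, for one of the two signs,
$$\pm(N_\tau+\Delta\tau N_g)+\theta DN_G>H_0\mp\beta-o_p(V_\tau^{1/2}).$$

The left side is a sum of independent centered variables with variance between $V_\tau$ and $v^2$. Their fourth moments sum to $\tilde O(n^{-12/5})=o(V_\tau^2)$, so Lyapunov's theorem applies. Since $H_0\ge B$, both thresholds are nonnegative up to negligible terms. Raising the variance to $v^2$ can then only increase the tail probabilities. Noncoverage has probability at most
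$$P\big(|N(\beta/v,1)|>\psi(B/v)\big)+o(1)\le0.05+o(1).$$

**Length.** Fix a regular $P$ with $s<1$. The first bracket in (7) is at least $(1-s)M_P\int\omega$ for every choice in (5). Hence the ratio of the estimated $Q$ to $Q$ tends to one in probability, uniformly over these choices. The selected choice therefore has $Q\le(1+o_p(1))\min Q$, and its $h$ and $W$ are of order $n^{-1/5}$ in probability.

Condition on the pilot sample. By Lemma A.1 and Jensen's inequality, the leading term of (8) has expectation at most $z(v^2+B^2+D^2V_G)^{1/2}$. The triangle inequality bounds this by
$$z\sqrt Q\,(1+o(1))+z|\Delta\tau|\left(\frac{Lh_z^2}6+V_g^{1/2}\right).$$
Since $n^{4/5}V_g\to g(0)(1-g(0))/(2f(0))\le1/(8f(0))$, the second part yields the second term of the theorem.

It remains to bound $\min Q$. Direct integration over $[0,1]$ gives
$$\int K=\frac1{20},\qquad\int(K'')^2=\frac{24}5,\qquad\int\bar K=\frac1{20}\cdot\frac{297}{256},\qquad\int(\bar K'')^2=\frac{24}5\cdot\frac{27}{256}.$$
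With $\nu=0$, minimizing $2zn^{2/5}\sqrt Q$ over $h$ gives $\mathcal L(M_P)$.

Otherwise choose $\nu$ with the same signs as $g''(0\pm)$. For $\gamma=2$, minimization over $h$ gives $\mathcal L((1-s)M_P)$ times
$$(1+2r)^{2/5}\le1.32\,(1+r)^{2/5}.$$
For $\gamma=1/3$ and $W=\lambda h$, it gives $\mathcal L((1-s)M_P)$ times
$$\left(\frac{297\lambda}{256}\right)^{1/5}\left(1+\frac{27r}{128\lambda^3}\right)^{2/5}.\tag{9}$$
Taking $\lambda^3=\max\{1,135r/128\}$ bounds (9) by
$$(297/256)^{1/5}(135/128)^{1/15}(6/5)^{2/5}(1+r)^{1/15}\le1.12\,(1+r)^{1/15}.$$
Since $1+r=(1-R^2)^{-1}$ and $\mathcal L(M)$ is proportional to $M^{1/5}$, the best of these choices gives at most $\bar c\,\mathcal L(M_*)$. For $r\le1/9$ and $\lambda=1$, expression (9) is below 1.04. □

## C Lower Bounds

Fix a stylized $P$ and let $h=cn^{-1/5}$. A *perturbation* adds $a_n$ to both regression functions and $b_n/\Delta$ to $g$, keeping $f$ and the error distribution. Each of $a_n,b_n$ is $h^2$ times a fixed bounded, compactly supported function of $x/h$.

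**Lemma C.1.** *Let $m,J>0$. Suppose that for every $c>0$ and each sign there is a perturbation $P_n$ with*
$$\tau(P_n)=\tau\pm mh^2,\qquad \int a_n^2+\frac1r\int b_n^2\le\frac{Jm^2h^5}{10},$$
*along which $CI_n$ has asymptotic coverage at least 0.95. Then $\mathrm{Len}(P)\ge0.894\,J^{-2/5}\mathcal L(m)$.*

*Proof.* Expand the Gaussian and Bernoulli log likelihood ratios. By Lindeberg's theorem, their sum converges under $P$ to $N(-t^2/2,t^2)$, where
$$t^2=\lim_n\frac{nf(0)}{\sigma^2}\left(\int a_n^2+\frac1r\int b_n^2\right)\le t(\delta)^2:=\frac{f(0)J\delta^{5/2}}{10\sigma^2m^{1/2}},\qquad\delta=mc^2.$$
Let $z_1=\Phi^{-1}(0.95)$. The Neyman–Pearson lemma gives
$$\liminf_nP(\tau\pm\delta n^{-2/5}\in CI_n)\ge\Phi(z_1-t(\delta)).$$
Integrate over $0<\delta<T/2$ for both signs, apply Fatou's lemma, and let $T\to\infty$. With $\xi$ standard normal and $U=(z_1+\xi)_+$, this yields
$$\mathrm{Len}(P)\ge2m^{1/5}\left(\frac{10\sigma^2}{f(0)J}\right)^{2/5}E\,U^{4/5}.$$
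Hölder's inequality gives
$$E\,U^{4/5}\ge\frac{(EU)^{6/5}}{(EU^2)^{1/5}}\ge\frac{z_1^{6/5}}{(1+z_1^2)^{1/5}}>1.398.$$
By (3), the constant is at least $2\sqrt5\cdot24^{-2/5}\cdot1.398/z>0.894$. □

**Proof of Theorem 2.** Fix $0<\varepsilon<(1-s)M_P$ and $1\le\lambda\le1/(1-s)$, and put $m=\lambda\varepsilon$. Let $\vartheta(x)$ be the sign of the limit of $\Delta g''$ on the side of the cutoff containing $x$, with $\vartheta=1$ if $s=0$. Define
$$a_n(x)=\pm\operatorname{sgn}(x)\frac m2(h-|x|)_+^2,\qquad b_n(x)=\vartheta(x)\left[\frac\varepsilon2(W-|x|)_+^2-\frac m2(h-|x|)_+^2\right].$$
The effect changes by $\pm mh^2$ in both groups.

For $\gamma=1/3$ take $W=\lambda h$. Then $b_n$ is even and $b_n'(0\pm)=0$. For $\gamma=2$ take $W=\lambda^{1/2}h$. Then $b_n$ is odd and $b_n(0\pm)=0$. In both cases $b_n$ has a Lipschitz derivative through the cutoff.

On $|x|<W$, the perturbed composition $g_n$ satisfies
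$$\vartheta\Delta g_n''=sM_P+\varepsilon-m1\{|x|<h\}+o(1).$$
The leading expression is nonnegative because $m-\varepsilon=(\lambda-1)\varepsilon\le sM_P$. Within-group curvature has absolute value $m1\{|x|<h\}$. The left side of (2) is therefore at most $sM_P+\varepsilon+o(1)$, which is eventually below $M_P$. Outside the window nothing changes. It follows that $|g_n''|\le M_P/|\Delta|\le L$, so $P_n\in\mathcal P$ for large $n$.

Since $W\ge\lambda^{1/2}h$, we have $|a_n|\le\frac\varepsilon2(W-|x|)_+^2$. Using $(u-w)^2\le u^2-w^2$ for $0\le w\le u$ gives
$$\int a_n^2=\frac{m^2h^5}{10},\qquad\int b_n^2\le\frac{\varepsilon^2W^5-m^2h^5}{10}=(\lambda^{1/\gamma}-1)\frac{m^2h^5}{10}.$$
Apply Lemma C.1 and let $\varepsilon\uparrow(1-s)M_P$:
$$\mathrm{Len}(P)\ge0.894\left(1+\frac{\lambda^{1/\gamma}-1}r\right)^{-2/5}\mathcal L\big(\lambda(1-s)M_P\big).$$

The choice $\lambda=1$ proves the last claim. For the first, take $\lambda=\min\{(1-s)^{-1},(1+yr)^\gamma\}$ with $0<y\le1$. Then $\lambda(1-s)M_P\ge y^\gamma M_*$, and so
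$$\mathrm{Len}(P)\ge0.894\,y^{\gamma/5}(1+y)^{-2/5}\mathcal L(M_*).$$
The constant exceeds 0.74 for $\gamma=1/3$, $y=1/5$, and exceeds 0.67 for $\gamma=2$, $y=1$. □

**Proof of Proposition 4.** Here $\vartheta$ is constant.

(a) Fix $M<M_P$. Take $b_n=0$, and let $a_n=-\vartheta\frac M2(h-|x|)_+^2$ on one side of the cutoff and zero on the other. The choice of side determines the sign of the change in $\tau$. On the support of $a_n$, pooled curvature is $\vartheta(sM_P-M)+o(1)$, so all three bounds eventually hold. Lemma C.1 applies with $m=M/2$ and $J=2$. Let $M\uparrow M_P$ and note that $0.894\cdot2^{-3/5}>0.58$.

(b) In the alternatives of (a), replace $Z$ by a fair coin independent of $(X,Y)$. Both groups now have the pooled regression function, so the resulting distribution lies in $\mathcal P$. An interval that ignores labels has the same coverage before and after this replacement. The argument for (a) therefore applies.

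(c) In the proof of Theorem 2, take $\lambda=1/(1-s)$ and $W=h$. Then $b_n$ is continuous with at most a kink at zero, and (2) holds as before. Since $|b_n|\le|a_n|$, Lemma C.1 applies with $J=1+1/r=1/R^2$, and $m\uparrow M_P$. □

## D Proof of Theorem 3

Set $W=1/\log n$. Let $\nu$ be one of the four functions $\pm\bar K(|x|/W)$ and $\pm\operatorname{sgn}(x)K(|x|/W)$, and put
$$S=\int|\nu|\big(|\mu''(\cdot,0)|+|\mu''(\cdot,1)|\big).$$
On each side of the cutoff, let $\Pi$ denote the $L^2$ projection onto linear functions over $W/4\le|x|\le W/2$, extended linearly to that whole side. Constants $C_1,C_2,C_3$ depend only on the class.

**Linear Approximation.** Consider $\mu=\mu(\cdot,j)$ on the right side and its tangent $\ell$ at $W/2$. On $(0,W/2]$ we have $|\nu(t)|\ge t/(8W)$. On this range, therefore,
$$|\mu-\ell|\le\int_0^{W/2}t|\mu''(t)|\,dt\le8WS.$$
On $[W/2,W]$, the function $|\nu|$ is nonincreasing, so $|\nu||\mu-\ell|\le WS$. Also, $\Pi\mu-\ell=\Pi(\mu-\ell)$ is bounded on $[0,W]$ by an absolute constant times $WS$. The left side is symmetric. Hence
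$$|\nu|\,|\mu-\Pi\mu|\le C_1WS,\qquad|\mu(0\pm)-\Pi\mu(0\pm)|\le C_1WS.\tag{10}$$

**An Estimable Bound.** Define
$$d=\Pi\Delta(0+),\qquad q=\sup_{0<|x|\le W}|\Pi\Delta(x)-d|,\qquad U_\nu=\left|M_P\int|\nu|-d\int\nu''g\right|+q.$$
By (2), (10) and $|g''|\le L$,
$$\frac SC\le M_P\int|\nu|-\int\nu\Delta g''\le M_P\int|\nu|-d\int\nu''g+2WL(q+2C_1WS).$$
Since $W\to0$, the term in $S$ on the right can be absorbed on the left. Thus $S\le C_2U_\nu$ for large $n$, uniformly over $\mathcal P$.

Let $\tau^\circ$ be the jump of $\Pi\mu(\cdot,0)$ at zero. By (10), $|\tau_0-\tau^\circ|\le2C_1WS$ and $|\tau-\tau_0|\le|\Delta\tau|\le q+4C_1WS$. These bounds hold for each of the four weights, so
$$|\tau-\tau^\circ|\le C_3\min_\nu U_\nu.\tag{11}$$

**Estimation.** The supremum defining $q$ is attained at $0\pm$ or $\pm W$. Thus $\tau^\circ$ and $U_\nu$ are locally Lipschitz functions of finitely many uniformly bounded integrals. Each integrates $g$ or $\mu(\cdot,j)$ against a known function bounded by $O(W^{-2})$.

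In each integral, replace $g(x)$ by the label of the observation nearest to $x$. Replace $\mu(x,j)$ by the outcome of the nearest observation in group $j$ on the same side. The largest gap between the relevant observations is $O_p(\log n/n)$. Each estimated integral therefore has conditional bias $O_p(W^{-2}\log n/n)$ and conditional variance $O_p(W^{-4}\log n/n)$. The resulting $\hat\tau^\circ$ and $\hat U_\nu$ have error $O_p(n^{-1/2}\log^{5/2}n)$, uniformly over $\mathcal P$.

By (11), the interval
$$\hat\tau^\circ\pm\left(\log n\cdot\min_\nu\hat U_\nu+n^{-1/2}\log^4n\right)$$
has coverage tending to one uniformly. At a distribution as in the theorem, the window eventually lies in the stated neighborhood. Then $q=0$, and one of the four weights has the sign of $\Delta g''$ on both sides. For that weight $d\int\nu''g=\int\nu\Delta g''=M_P\int|\nu|$, so $U_\nu=0$. The length is therefore $O_P(n^{-1/2}\log^4n)$. □
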